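\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\exc}{\epsilon_{\mathrm{exc}}}
\newcommand{\dist}{\operatorname{dist}}

\title{When Can the Communication Graph Be Learned for Free?\\
A Sharp Threshold for Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization error of Decentralized SGD (D-SGD) on smooth convex losses is known to satisfy a bound that does not depend on the communication graph. That bound requires the graph to be independent of the training data, whereas topology learning methods compute it from these data. We determine, up to logarithmic factors, what such reuse costs. Consider $m$ agents with $n$ samples each, and graphs of bounded degree with spectral gap at least $\rho$. With a fixed graph, the worst-case number of iterations needed to reach the statistical rate $1/\sqrt{mn}$ is $n+(mn)^{3/4}/\rho$. With a learned graph, we prove that it stays the same when $m\le n$, and jumps to $mn/\rho$ once $m$ exceeds $n$ by a polylogarithmic factor. The upper bound shows that about $\sqrt{mn}$ bits of the graph can be fitted to the data at no cost, although a union bound tolerates only polylogarithmically many. The lower bound uses a single graph, on which the data only decide the placement of the agents.
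\end{abstract}

\section{Introduction}

In decentralized learning, agents train a common model by combining local gradient steps with averaging over a communication graph. The standard algorithm is Decentralized SGD (D-SGD) \citep{lian}. Its optimization error grows as the graph becomes less connected and as the data become more heterogeneous \citep{kolo}.

The effect of the graph on generalization took longer to clarify. Using algorithmic stability \citep{hardt}, \citet{richards} obtained a graph-independent bound for one variant of D-SGD, while the bounds of \citet{sun} for the other variant deteriorated with the spectral gap. \citet{lebars24} showed that both variants satisfy the bound of centralized SGD on every graph. They deduced that $mn/\rho$ iterations suffice to reach the excess risk $1/\sqrt{mn}$, and asked for the minimum number of iterations. Later work relaxed the assumptions on the loss \citep{zeng} and gave high-probability bounds, including for time-varying graphs \citep{wang}.

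If the graph does not affect generalization, it is tempting to choose the one that best suits the data. Several methods do so. They select edges or weights from local label frequencies or from gradients \citep{bellet,dandi,lebars23,du}. The graph-independent bounds do not cover these methods. Their proofs compare two runs on neighboring datasets \emph{with the same graph}, and a learned graph may be rewired entirely when one sample changes.

The usual remedy gives little. A union bound over $e^B$ candidate graphs, applied to a high-probability result such as that of \citet{wang}, costs $\sqrt{B/(mn)}$. Even sparse graphs have $B\gtrsim m$, so the guarantee is no better than $1/\sqrt n$, and the benefit of collaboration is lost. Generic bounds for data-dependent hypothesis sets \citep{foster} contain a similar complexity term. We therefore ask whether a learned graph can really cause overfitting, and how many iterations are needed to rule this out.

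\subsection{Contributions}

Write $N=mn$. Our results hold for both variants of D-SGD and are summarized in Table~\ref{tab}.

\textbf{(1)} In Section~\ref{sec:upper}, we show that choosing among $e^B$ graphs, by any rule, multiplies the excess risk bound of a fixed graph by $\widetilde O(1+B/\sqrt N)$ at the optimal training time. Hence \textbf{a sparse weighted graph can be learned for free when $m\le n$}. We also show that $\widetilde O(N/\rho)$ iterations are enough for every rule, even one that changes the graph at each step.

\textbf{(2)} In Section~\ref{sec:lower}, we show that \textbf{a static learned graph of bounded degree can cause overfitting when $m$ is slightly larger than $n$}. In the worst case, this is avoided only by polynomially smaller steps.

\textbf{(3)} In Section~\ref{sec:threshold}, we combine these results to obtain the worst-case number of iterations needed to reach the statistical rate. This answers the question of \citet{lebars24} up to logarithms, for fixed and for learned graphs.

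\begin{table}[h]
\centering
\caption{Iterations needed for excess risk $\widetilde O(1/\sqrt{mn})$ on bounded-degree graphs with spectral gap at least $\rho$. [L] refers to \citet{lebars24}.}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & Fixed graph [L] & Fixed graph & Learned graph\\
\midrule
$m\le n$ & $O(mn/\rho)$ & $\widetilde\Theta(n+(mn)^{3/4}/\rho)$ & $\widetilde\Theta(n+(mn)^{3/4}/\rho)$\\[2pt]
$m\ge n\,\mathrm{polylog}(mn)$ & $O(mn/\rho)$ & $\widetilde\Theta((mn)^{3/4}/\rho)$ & $\widetilde\Theta(mn/\rho)$\\
\bottomrule
\end{tabular}
\end{table}

The middle column is a baseline. Its upper bound is essentially what one gets by adding the optimization bound of \citet{kolo} to the stability bound of \citet{lebars24}. Our contribution is the last column.

\section{Background}

\subsection{Excess Risk in Decentralized Learning}

Agent $k\in\{1,\dots,m\}$, with $m\ge2$, holds samples $Z_{1k},\dots,Z_{nk}$ from a distribution $\mathcal D_k$. All $N=mn$ samples are independent, and together they form the dataset $S$. The population and empirical risks are
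\[
R(\theta)=\frac1m\sum_k\EE_{Z\sim\mathcal D_k}\ell(\theta;Z),\qquad
R_S(\theta)=\frac1N\sum_{i,k}\ell(\theta;Z_{ik}),\qquad\theta\in\RR^d .
\]
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Logarithms are natural.

\subsection{Decentralized SGD with a Learned Graph}

Let $\Theta^t\in\RR^{m\times d}$ have the local models $\theta_k^t$ as rows, with $\Theta^0=0$. At step $t$, agent $k$ draws a fresh uniform index $I_k^t\in\{1,\dots,n\}$. Let $G^t$ have rows $\nabla\ell(\theta_k^t;Z_{I_k^tk})$. D-SGD with stepsize $\eta$ and mixing matrices $W_t$ is
\begin{equation}\label{eq:dsgd}
\Theta^{t+1}=W_t\Theta^t-\eta U_tG^t,\qquad
U_t=W_t\ \text{(Variant A)},\qquad U_t=I\ \text{(Variant B)}.
\end{equation}
We write $\tau=\eta T$ for the training time and $\bar\theta^t=\frac1m\sum_k\theta_k^t$. The output and its excess risk are
\[
\hat\theta=\frac1T\sum_{t=0}^{T-1}\bar\theta^t,\qquad \exc=\EE R(\hat\theta)-\min R .
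\]

\begin{definition}[Graph rules]
A \emph{graph rule} chooses each $W_t$ as a measurable function of $S$, of the indices drawn up to step $t$, and of an independent random seed. A \emph{learned graph} is a rule with $W_t=W(S)$ for all $t$. A \emph{fixed graph} is a learned graph that does not depend on $S$.
\end{definition}

\subsection{Main Assumptions}

\begin{assumption}[Loss]\label{as:loss}
Each $\ell(\cdot;z)$ is convex, $L$-Lipschitz and $\beta$-smooth. The risk $R$ has a minimizer $\theta^\star$ with $\|\theta^\star\|\le D$.
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
Each $W_t$ is doubly stochastic and satisfies $\|W_t-J\|_2\le1-\rho$, where $J=\frac1m\one\one^\top$ and $\rho\in(0,1]$.
\end{assumption}

We write $\cW(\rho,\Delta)$ for the set of such matrices with at most $\Delta$ nonzero entries per row. A problem is \emph{normalized} if Assumption~\ref{as:loss} holds with $L=\beta=D=1$. The dimension is unrestricted, and the rule need not be stable in any sense.

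\section{Excess Risk with a Learned Graph}\label{sec:upper}

Our reference is the quantity
\[
\epsilon_0=\frac{D^2}{\tau}+\frac{\eta L^2}{m}+\frac{\beta\eta^2L^2}{\rho^2}+\frac{L^2\tau}{N}.
\]
The first three terms are the usual optimization error. The last is the generalization error on a fixed graph.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:loss} and~\ref{as:mix}, let $\eta\beta\le\rho/4$ and $T\ge9n\log N$. Suppose that the sequence $(W_t)_{t<T}$ produced by the graph rule always belongs to a data-independent set of at most $e^B$ sequences. Then
\[
\exc\le C\epsilon_0\Big(1+\frac{\beta\tau}{N}\big(B+\log(mT)\big)\log(mT)\Big).
\]
\end{theorem}

\begin{proof}[Sketch of proof (see Appendix~\ref{app:upper} for details)]
Fix a graph sequence and an integer $h$ slightly larger than $B$. Call a dataset bad if many more test points than training points have a large loss. Given a bad dataset, plant $h$ of these test points in it. We show that the planted points can almost be identified from the modified dataset alone.

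First, a random sparsification of their effect describes the original trajectory, to good accuracy, with $O(h)$ bits. Second, two datasets with the same description have nearly the same losses. A point planted for one of them is therefore also planted for the other, or is one of its few training points with a large loss.

So there are many ways to plant and few ways to undo a planting. By double counting, bad datasets have probability at most $e^{-h}$, which pays for a union bound over the graphs.
\end{proof}

The sparsification is a sequential form of Maurey's empirical method \citep{pisier}. The counting is in the spirit of stable compression arguments \citep{bousquet}, and is carried out on a supersample as in \citet{steinke}. The use of smoothness to compare test and training losses up to a constant factor goes back to \citet{srebro}.

\begin{corollary}\label{cor:upper}
Under Assumptions~\ref{as:loss} and~\ref{as:mix}, let $\eta\beta\le\rho/4$ and $T\ge9n\log N$.
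\begin{enumerate}
\item[(a)] Every learned graph with values in $\cW(\rho,\Delta)$ satisfies
\[
\exc\le C\epsilon_0\Big(1+\frac{\beta\tau\Delta\log^2(mT)}{n}\Big).
\]
\item[(b)] Every graph rule satisfies
\[
\exc\le C\epsilon_0\Big(1+\frac{\beta\tau\log^2(mT)}{N}\Big)+4\beta\tau\cdot\frac{\beta\eta^2L^2}{\rho^2}.
\]
\end{enumerate}
\end{corollary}

In part (a), both the edges and their real-valued weights may be learned. For a normalized problem tuned so that $\tau=\sqrt N$ and $\epsilon_0=O(N^{-1/2})$, the bound is
\[
\widetilde O\Big(\frac1{\sqrt{mn}}+\frac{\Delta}{n}\Big),
\]
whereas the union bound gives $\sqrt{\Delta/n}$. Part (b) does not depend on how much the rule can adapt, but it pays the consensus term of $\epsilon_0$ an extra $\beta\tau$ times.

\section{Overfitting Through the Graph}\label{sec:lower}

We now show that the restriction on $m$ implicit in Corollary~\ref{cor:upper}(a) is necessary.

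\begin{theorem}\label{th:lower}
There are absolute constants $\Delta_0,N_0$ such that the following holds for both variants. Let $m$ be a multiple of $4$, $N\ge N_0$, $\rho\le1/4$, $\eta\le1/4$ and $N^{-1/2}\le\epsilon\le N^{-1/3}$.
\begin{enumerate}
\item[(a)] Suppose $\exc\le\epsilon$ for every normalized problem and every fixed graph in $\cW(\rho,\Delta_0)$. Then $\tau\ge c/\epsilon$, $\eta/\rho\le C\sqrt\epsilon$, and
\[
T\ge c\Big(\frac1{m\epsilon^2}+\frac1{\rho\,\epsilon^{3/2}}\Big).
\]
\item[(b)] Suppose the same holds for every learned graph with values in $\cW(\rho,\Delta_0)$, and $m\ge N^2\epsilon^3\log^6N$. Then
\[
T\ge\frac{c}{\rho N\epsilon^4\log^5N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof (see Appendix~\ref{app:lower} for details)]
For (b), we make the average model identify the dataset exactly, with a margin $r\gg\sqrt\epsilon$. Linear losses already place datasets that differ in more than $\delta$ samples at distance of order $\tau\sqrt\delta/N$. Closer datasets are told apart by a checksum of $O(\delta\log N)$ bits, which the rule stores in the pairing of the agents. The sign of an agent's consensus error reveals who its partner is, and a convex loss accumulates this sign in the average model. A small convexity-preserving perturbation then moves the model by order $r$ in a direction reserved for the dataset. Training points do not penalize this direction, but most test points do.
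\end{proof}

The last step follows the lower bounds of \citet{shalev} and \citet{feldman}. \citet{burla} use a related device, a convex function that converts an encoding of the sample into an overfitting direction. Recovering a string from a nearby string and a short checksum is the idea behind secure sketches \citep{dodis}.

\begin{remark}
All graphs in the proof are relabelings of one symmetric matrix, which depends only on $m$ and $\rho$. Each of them, if fixed in advance, satisfies the bound $2L^2\tau/N$ of \citet[Theorem~3.1]{lebars24}. No property of the selected graph up to isomorphism can therefore reveal the overfitting. The rule is adversarial, the agents are heterogeneous and the dimension is exponential. We do not claim that any particular published method attains this lower bound.
\end{remark}

\section{The Number of Iterations to Reach the Statistical Rate}\label{sec:threshold}

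Set $\epsilon_\star=\log^3N/\sqrt N$. Let $T_{\rm fix}$ be the least $T$ for which some stepsize $\eta\le1/4$ guarantees $\exc\le\epsilon_\star$ for all normalized problems and all fixed graphs in $\cW(\rho,\Delta)$. Define $T_{\rm learn}$ in the same way with learned graphs, so that $T_{\rm learn}\ge T_{\rm fix}$.

\begin{theorem}[Sharp threshold]\label{th:main}
Fix $\Delta\ge\Delta_0$. Let $N$ be large enough, $m$ a multiple of $4$, and $N^{-3}\le\rho\le1/4$. Then, up to powers of $\log N$,
\[
T_{\rm fix}=\widetilde\Theta\Big(n+\frac{(mn)^{3/4}}{\rho}\Big),\qquad
T_{\rm learn}=
\begin{cases}
\widetilde\Theta\big(n+(mn)^{3/4}/\rho\big)&\text{if }m\le n,\\[3pt]
\widetilde\Theta\big(mn/\rho\big)&\text{if }m\ge n\log^{30}N .
\end{cases}
\]
\end{theorem}

\begin{proof}
Take $T=\lceil9n\log N+N^{3/4}/\rho\rceil$ and $\eta=\sqrt N/T$. Then $\eta\le\rho/4$, $\epsilon_0\le4/\sqrt N$ and $\log(mT)=O(\log N)$. Theorem~\ref{th:upper} with $B=0$ bounds $T_{\rm fix}$. If $m\le n$, then $\tau\le n$, and Corollary~\ref{cor:upper}(a) gives $\exc\le C\Delta\log^2N/\sqrt N\le\epsilon_\star$.

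If $m\ge n\log^{30}N$, take $T=\lceil N/\rho\rceil$ and $\eta=\sqrt N/T$. Corollary~\ref{cor:upper}(b) gives $\exc\le C/\sqrt N$.

The lower bounds are Theorem~\ref{th:lower} with $\epsilon=\epsilon_\star$. The condition in its part (b) becomes $m\ge\sqrt N\log^{15}N$, that is, $m\ge n\log^{30}N$.
\end{proof}

We have not optimized the logarithms. The budget $mn/\rho$ of \citet{lebars24} is larger than a fixed graph needs, but it is the right one for learned graphs in large networks. In that regime, learning the graph on separate samples saves a factor of about $(mn)^{1/4}$ in the worst case, since the graph is fixed conditionally on those samples.

\section{Conclusion}

Whether the choice of graph matters for generalization depends on how it is made. A sparse graph can be fitted to the training data, by any method, as long as each agent has at least as many samples as there are agents. Slightly beyond this point, fitting it can increase polynomially the number of iterations needed to reach the statistical rate.

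Our bounds match at that rate, but not at all larger target errors. We also leave open the threshold for dense graphs and for graphs that are relearned during training.

\begin{thebibliography}{99}\small
\bibitem[Bellet et al.(2022)]{bellet} A. Bellet, A.-M. Kermarrec, E. Lavoie. D-Cliques: Compensating for data heterogeneity with topology in decentralized federated learning. SRDS, 2022.
\bibitem[Bousquet et al.(2020)]{bousquet} O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
\bibitem[Burla and Livni(2026)]{burla} T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.
\bibitem[Dandi et al.(2022)]{dandi} Y. Dandi, A. Koloskova, M. Jaggi, S. Stich. Data-heterogeneity-aware mixing for decentralized learning. arXiv:2204.06477.
\bibitem[Dodis et al.(2008)]{dodis} Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. SIAM J. Comput., 2008.
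\bibitem[Du and Wai(2026)]{du} R. Du, H.-T. Wai. Decentralized learning with dynamically refined edge weights: A data-dependent framework. arXiv:2601.21355.
\bibitem[Feldman(2016)]{feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
\bibitem[Foster et al.(2019)]{foster} D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, K. Sridharan. Hypothesis set stability and generalization. NeurIPS, 2019.
\bibitem[Hardt et al.(2016)]{hardt} M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
\bibitem[Hoory et al.(2006)]{hoory} S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.
\bibitem[Koloskova et al.(2020)]{kolo} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
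\bibitem[Le Bars et al.(2023)]{lebars23} B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, A.-M. Kermarrec. Refined convergence and topology learning for decentralized SGD with heterogeneous data. AISTATS, 2023.
\bibitem[Le Bars et al.(2024)]{lebars24} B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. ICML, 2024.
\bibitem[Lian et al.(2017)]{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
\bibitem[Pisier(1981)]{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, 1980--1981.
\bibitem[Richards and Rebeschini(2020)]{richards} D. Richards, P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. JMLR, 2020.
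\bibitem[Shalev-Shwartz et al.(2010)]{shalev} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.
\bibitem[Srebro et al.(2010)]{srebro} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
\bibitem[Steinke and Zakynthinou(2020)]{steinke} T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
\bibitem[Sun et al.(2021)]{sun} T. Sun, D. Li, B. Wang. Stability and generalization of decentralized stochastic gradient descent. AAAI, 2021.
\bibitem[Wang et al.(2026)]{wang} J. Wang, P. Luo, Z. Wen, D. Li, T. Sun. Unveiling high-probability generalization in decentralized SGD. arXiv:2605.10205.
\bibitem[Zeng and Lei(2025)]{zeng} S. Zeng, Y. Lei. Stability and generalization analysis of decentralized SGD: Sharper bounds beyond Lipschitzness and smoothness. ICML, 2025.
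\end{thebibliography}

\appendix

\section{Technical Lemmas}

For a matrix $X$ with rows $X_1,\dots,X_m$, let $\bar X$ be the mean row, $X_\perp=(I-J)X$ and $|X|^2=\frac1m\sum_k\|X_k\|^2$. Define the centered loss
\[
q(\theta;z)=\ell(\theta;z)-\ell(\theta^\star;z)-\langle\nabla\ell(\theta^\star;z),\theta-\theta^\star\rangle .
\]
It is convex and $\beta$-smooth, and $0\le q(\theta;z)\le\frac\beta2\|\theta-\theta^\star\|^2$. Since $\nabla R(\theta^\star)=0$, its population mean is $R(\theta)-R(\theta^\star)$.

A nonnegative $\beta$-smooth function $f$ satisfies $\|\nabla f\|^2\le2\beta f$. Hence $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz, and
\begin{equation}\label{eq:self}
f(\theta)\le2f(\theta')+\beta\|\theta-\theta'\|^2 .
\end{equation}
Both lemmas below use Assumptions~\ref{as:loss} and~\ref{as:mix} and $\eta\beta\le\rho/4$. The first adapts the standard optimization analysis.

\begin{lemma}[Training error]\label{lem:opt}
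For every graph rule,
\[
\max_{t\le T}\EE\|\bar\theta^t-\theta^\star\|^2\le C\tau\epsilon_0,\qquad
\frac1{NT}\sum_{t<T}\sum_{i,k}\EE q(\bar\theta^t;Z_{ik})\le C\epsilon_0 .
\]
\end{lemma}

\begin{proof}
From $|\Theta_\perp^{t+1}|\le(1-\rho)|\Theta_\perp^t|+\eta L$ we get $|\Theta_\perp^t|\le\eta L/\rho$. Put $e_t=\bar\theta^t-\theta^\star$, $q_k=\frac1n\sum_iq(\cdot;Z_{ik})$ and $g_\star=\nabla R_S(\theta^\star)$. By independence, $\EE\|g_\star\|^2\le L^2/N$.

We have $e_{t+1}=e_t-\eta\bar G^t$. Given $S$, the seed and the earlier indices, $\bar G^t$ has mean $g_\star+\frac1m\sum_k\nabla q_k(\theta_k^t)$ and variance at most $L^2/m$. Since $q_k$ is convex and smooth, with minimum $0$ at $\theta^\star$,
\[
\langle\nabla q_k(\theta),\theta-\theta^\star\rangle\ge q_k(\theta)+\tfrac1{2\beta}\|\nabla q_k(\theta)\|^2 .
\]
Young's inequality then gives
\[
\langle\nabla q_k(\theta_k^t),e_t\rangle\ge q_k(\theta_k^t)+\tfrac1{4\beta}\|\nabla q_k(\theta_k^t)\|^2-\beta\|\theta_k^t-\bar\theta^t\|^2 .
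\]
Expand $\|e_{t+1}\|^2$. The terms in $\|\nabla q_k\|^2$ can be dropped because $2\eta^2\le\eta/(2\beta)$. With $A^2=\max_{t\le T}\EE\|e_t\|^2$, we obtain
\[
\EE\|e_{t+1}\|^2+\frac{2\eta}m\sum_k\EE q_k(\theta_k^t)\le\EE\|e_t\|^2+\frac{2\eta LA}{\sqrt N}+\frac{3\eta^2L^2}m+\frac{2\beta\eta^3L^2}{\rho^2}.
\]
Sum over the steps and use $2\tau LA/\sqrt N\le A^2/2+2\tau^2L^2/N$. This gives $A^2\le C\tau\epsilon_0$, and then $\frac1{mT}\sum_{t,k}\EE q_k(\theta_k^t)\le C\epsilon_0$. Apply \eqref{eq:self} to each $q_k$ to pass from $\theta_k^t$ to $\bar\theta^t$.
\end{proof}

\begin{lemma}[Perturbed runs]\label{lem:couple}
Fix the data, the indices and the matrices $W_t$, and let $\Theta^t$ follow \eqref{eq:dsgd}. Let $\widetilde\Theta^0=0$ and
\[
\widetilde\Theta^{t+1}=W_t\widetilde\Theta^t-\eta U_t\widetilde G^t+\eta F^t+\one\xi_t^\top ,
\]
where $\widetilde G^t$ holds the gradients of the same samples at $\widetilde\Theta^t$. Assume that $JF^t=0$ and that $\xi_t$ has mean zero given $\widetilde\Theta^t$. Then $Y^t=\widetilde\Theta^t-\Theta^t$ satisfies, for all $t\le T$,
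\[
\EE\|\bar Y^t\|^2\le\frac{4\beta\eta^3}{\rho^2}\sum_{l<T}\EE|F^l|^2+\sum_{l<T}\EE\|\xi_l\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma^t=\widetilde G^t-G^t$. Co-coercivity in each row gives
\[
\langle\bar\Gamma^t,\bar Y^t\rangle\ge\tfrac1\beta|\Gamma^t|^2-|\Gamma^t||Y_\perp^t|\ge\tfrac3{4\beta}|\Gamma^t|^2-\beta|Y_\perp^t|^2 .
\]
Since $\bar Y^{t+1}=\bar Y^t-\eta\bar\Gamma^t+\xi_t$ and $\eta\le1/(2\beta)$,
\begin{equation}\label{eq:mean}
\EE\|\bar Y^{t+1}\|^2\le\EE\Big[\|\bar Y^t\|^2-\tfrac\eta\beta|\Gamma^t|^2+2\eta\beta|Y_\perp^t|^2+\|\xi_t\|^2\Big].
\end{equation}
Moreover $|Y_\perp^{t+1}|\le(1-\rho)|Y_\perp^t|+\eta(|\Gamma^t|+|F^t|)$. Young's convolution inequality yields
\[
\sum_{l<t}|Y_\perp^l|^2\le\frac{2\eta^2}{\rho^2}\sum_{l<t}\big(|\Gamma^l|^2+|F^l|^2\big).
\]
Sum \eqref{eq:mean} and substitute this bound. The terms in $\Gamma$ are nonpositive because $4\beta\eta^3/\rho^2\le\eta/\beta$.
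\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\subsection{Theorem~\ref{th:upper}}

Index the $N$ positions of the dataset by $a=(i,k)$. At each position draw two independent samples $Z_a^0,Z_a^1\sim\mathcal D_k$. For $\sigma\in\{0,1\}^N$ let $S_\sigma=(Z_a^{\sigma_a})_a$. We train on $S_\sigma$ for a uniform $\sigma$, so the points $Z_a^{1-\sigma_a}$ form an independent test set. Put
\[
\Lambda=\lceil\log(mT+1)\rceil,\quad M=\lceil B/\Lambda\rceil+2,\quad h=3M\Lambda,\quad
\varrho^2=96\Lambda\tau\epsilon_0\frac hN,\quad\alpha^2=2\beta\varrho^2 .
\]
Then $B+6\log N\le h\le3B+9\Lambda$.

Call the indices \emph{balanced} if no position is drawn more than $2T/n$ times. By Chernoff's bound, this fails with probability at most $Ne^{-T/(3n)}\le N^{-2}$.

In the next two lemmas we fix the $2N$ samples, balanced indices and one graph sequence. Only $\sigma$ varies. Let $\bar\theta(\sigma)=(\bar\theta^t)_{t<T}$ be the mean trajectory on $S_\sigma$. We measure trajectories in the norm $\|\theta\|_T^2=\frac1T\sum_{t<T}\|\theta^t\|^2$.

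\begin{lemma}[Local compression]\label{lem:compress}
For each $\sigma^+\in\{0,1\}^N$ there is a set of at most $e^h$ trajectories with the following property. If $\sigma$ differs from $\sigma^+$ in $h$ positions, then $\bar\theta(\sigma)$ is within $\varrho$ of one of them.
\end{lemma}

\begin{proof}
Let $V=2hT/n$ and $\pi=\min\{1,M/V\}$. Given a set $\mathcal R$ of pairs (agent, time), define a run $\widetilde\Theta$ as follows. At step $t$, perform the D-SGD update on $S_{\sigma^+}$, then subtract from every row the vector
\[
\frac{\eta}{m\pi}\sum_{k:(k,t)\in\mathcal R}d_k^t,\qquad\text{where}\quad
d_k^t=\nabla\ell(\tilde\theta_k^t;Z_a^{1-\sigma_a^+})-\nabla\ell(\tilde\theta_k^t;Z_a^{\sigma_a^+}),\quad a=(I_k^t,k).
\]
This definition does not involve $\sigma$. We take the mean trajectories of the runs with $|\mathcal R|\le3M$. There are at most $(mT+1)^{3M}\le e^h$ of them.

Now fix $\sigma$. Let $\mathcal V$ be the set of pairs $(k,t)$ at which the drawn position is one where $\sigma$ and $\sigma^+$ differ. Balance gives $|\mathcal V|\le V$. Form $\mathcal R$ by keeping each element of $\mathcal V$ independently with probability $\pi$. Let $\mathsf D^t$ have row $d_k^t$ if $(k,t)\in\mathcal V$, and a zero row otherwise. Relative to the run on $S_\sigma$, the run $\widetilde\Theta$ has the form of Lemma~\ref{lem:couple}, with
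\[
F^t=(U_t-J)\mathsf D^t,\qquad
\xi_t=\frac\eta m\sum_{k:(k,t)\in\mathcal V}\Big(1-\frac{\one\{(k,t)\in\mathcal R\}}{\pi}\Big)d_k^t .
\]
The vector $d_k^t$ has norm at most $2L$ and depends only on the choices made before time $t$. Hence
\[
\sum_t|F^t|^2\le\frac{4L^2V}m,\qquad\sum_t\EE\|\xi_t\|^2\le\frac{4\eta^2L^2V^2}{m^2M}.
\]
The expected squared distance between the two mean trajectories is therefore at most
\[
\frac{\tau h}N\Big(32\frac{\beta\eta^2L^2}{\rho^2}+48\Lambda\frac{L^2\tau}N\Big)\le\frac{\varrho^2}2 .
\]
By Markov's inequality, the distance exceeds $\varrho$ with probability at most $1/2$, and $|\mathcal R|>3M$ with probability at most $1/3$. Some $\mathcal R$ avoids both events.
\end{proof}

Define the training and test scores at position $a$ by
\[
v_a(\sigma)=\Big(\frac1T\sum_{t<T}q(\bar\theta^t(\sigma);Z_a^{\sigma_a})\Big)^{1/2},\qquad
v_a'(\sigma)=\Big(\frac1T\sum_{t<T}q(\bar\theta^t(\sigma);Z_a^{1-\sigma_a})\Big)^{1/2}.
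\]
Since $\sqrt q$ is $\sqrt{\beta/2}$-Lipschitz, two trajectories within $2\varrho$ of each other give any sample scores that differ by at most $\alpha$.

\begin{lemma}[Planting]\label{lem:plant}
For every $x\ge0$ and every integer $y\ge0$, the set
\[
\mathcal A=\big\{\sigma:\ \#\{a:v_a(\sigma)>x\}\le y\ \text{ and }\ \#\{a:v_a'(\sigma)>x+\alpha\}\ge8(y+h)\big\}
\]
has at most $e^{-h}2^N$ elements.
\end{lemma}

\begin{proof}
Count the pairs $(\sigma,P)$ with $\sigma\in\mathcal A$, $P\subseteq\{a:v_a'(\sigma)>x+\alpha\}$ and $|P|=h$. There are at least
\[
|\mathcal A|\binom{8(y+h)}h\ge|\mathcal A|\,8^h\binom{y+h}h .
\]
Label each pair by the string $\sigma^+$ obtained by flipping $\sigma$ on $P$, together with a trajectory within $\varrho$ of $\bar\theta(\sigma)$ from the set given by Lemma~\ref{lem:compress}. There are at most $2^Ne^h$ labels.

Let $(\sigma^0,P^0)$ and $(\sigma,P)$ have the same label, and let $a\in P\setminus P^0$. The sample $Z_a^{\sigma_a^+}$ is a test point for $\sigma$ and a training point for $\sigma^0$. The two trajectories are within $2\varrho$, so $v_a(\sigma^0)\ge v_a'(\sigma)-\alpha>x$. Thus
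\[
P\subseteq P^0\cup\{a:v_a(\sigma^0)>x\},
\]
and the right side has at most $y+h$ elements. Since $P$ and $\sigma^+$ determine $\sigma$, each label is used at most $\binom{y+h}h$ times. Therefore $|\mathcal A|\,8^h\le2^Ne^h$, and $8>e^2$ finishes the proof.
\end{proof}

Apply Lemma~\ref{lem:plant} to all candidate graph sequences, all $x=2^l\alpha$ with $0\le l<N$, and all $0\le y\le N$. The total failure probability is at most $e^{B-h}N^3\le N^{-3}$. Including the event of unbalanced indices, with probability at least $1-2N^{-2}$ the run selected by the rule satisfies
\begin{equation}\label{eq:quant}
\#\{a:v_a'>2^{l+1}\alpha\}\le8\,\#\{a:v_a>2^l\alpha\}+8h\qquad(0\le l<N).
\end{equation}
We always have $\|\bar\theta^t\|\le\tau L$, so that
\begin{equation}\label{eq:crude}
(v_a')^2\le\beta(D^2+\tau^2L^2)\le\beta N\tau\epsilon_0\le N^2\alpha^2 .
\end{equation}
Next,
\[
(v_a')^2\le4\alpha^2+\sum_l4^{l+2}\alpha^2\,\one\{v_a'>2^{l+1}\alpha\},
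\]
where the sum runs over the $l\ge0$ with $2^{l+1}\alpha<\max_av_a'$. By \eqref{eq:crude}, all these $l$ are below $N$. Summing over $a$, using \eqref{eq:quant} and bounding the geometric series gives
\[
\frac1N\sum_a(v_a')^2\le C\Big(\alpha^2+\frac1N\sum_av_a^2+\frac hN\max_a(v_a')^2\Big).
\]

Now take expectations. By \eqref{eq:crude}, the failure event contributes at most $2\alpha^2$. The expectation of the left side is $\frac1T\sum_t\EE[R(\bar\theta^t)-R(\theta^\star)]$, which is at least $\exc$ by convexity. Lemma~\ref{lem:opt} gives
\[
\EE\frac1N\sum_av_a^2\le C\epsilon_0,\qquad
\EE\max_a(v_a')^2\le\frac\beta{2T}\sum_{t<T}\EE\|\bar\theta^t-\theta^\star\|^2\le C\beta\tau\epsilon_0 .
\]
Hence $\exc\le C\epsilon_0(1+\beta\tau h\Lambda/N)$, as claimed. \qed

\subsection{Corollary~\ref{cor:upper}}

(a) Let $\gamma=1/(mT^2)$. Partition $\cW(\rho,\Delta)$ according to the integers $\lfloor W_{kj}/\gamma\rfloor$, and pick one matrix in each nonempty cell. There are at most $(m(1+1/\gamma))^{m\Delta}$ cells. Theorem~\ref{th:upper} therefore applies, with $B=3m\Delta\log(mT)$, to the representative $W'$ of the cell of $W=W(S)$.

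The run with $W'$ is a perturbation of the run with $W$, with $\xi_t=0$. Here $\eta F^t=(W'-W)(\widetilde\Theta^t-\eta\widetilde G^t)$ for Variant A, and $\eta F^t=(W'-W)\widetilde\Theta^t$ for Variant B. In both cases $JF^t=0$ and $|F^t|\le m\gamma TL=L/T$. By Lemma~\ref{lem:couple}, the two outputs satisfy
\[
\beta\|\hat\theta-\hat\theta'\|^2\le4\beta\tau\epsilon_0/T^2\le\epsilon_0 .
\]
Conclude with \eqref{eq:self} applied to $R-\min R$.

(b) Let $\widetilde\Theta$ be Variant A on the fixed graph $J$, with the same data and indices. Theorem~\ref{th:upper} applies to it with $B=0$. Its rows are equal, so it is a perturbation of the given run with $F^t=(U_t-J)\widetilde G^t$ and $\xi_t=0$. Since $|F^t|\le L$, Lemma~\ref{lem:couple} bounds the squared distance between the outputs by $4\beta\tau\eta^2L^2/\rho^2$ for every realization. Apply \eqref{eq:self} again. \qed

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

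Throughout, $N$ is large, $c_0=1/12$ and $\Xi=\eta\min\{T,1/\rho\}$. We write $H$ for the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. A sample may carry the identity of its agent, so different agents may have different losses.

\subsection{Writing a Message with the Graph}

Split the agents into $g=m/4$ groups. Each group has two \emph{sources} and two \emph{relays}, each kind labeled by the signs $\pm1$. A group with \emph{orientation} $o\in\{\pm1\}$ pairs source $\sigma$ with relay $\sigma o$. Let $Q$ be the matrix that averages within pairs.

Let $X$ be a symmetric stochastic $g\times g$ matrix with $\|X-J_g\|_2\le1/2$ and with a number of nonzero entries per row bounded by an absolute constant. A fixed power of the lazy walk on an expander has these properties \citep{hoory}. Set
\[
W=(1-2\rho)Q+2\rho\,(X\otimes J_4).
\]
Then $W\in\cW(\rho,\Delta_0)$ for an absolute constant $\Delta_0$, and $W_{kk}\ge1/4$. Changing an orientation only exchanges two relays.

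Each row of $W^lU-J$ has $\ell_1$ norm at most $\min\{2,\sqrt m(1-\rho)^l\}$. So there is an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:mix}
\eta\sum_{l<T}\sum_j|(W^lU-J)_{kj}|\le C_1\Xi\log N\qquad\text{for all }k .
\end{equation}
In particular, $\|\theta_k^t-\bar\theta^t\|\le C_1\Xi\log N$ in any run whose gradients have norm at most $1$.

Let $1\le p\le g$ and $\mu=\min\{1,\sqrt{p/\tau}\}$. Assign $\lfloor g/p\rfloor$ groups to each $i\in\{1,\dots,p\}$. On coordinates $(s,u)\in\RR\times\RR^p$, define
\[
w_k(s,u)=
\begin{cases}
-c_0\sigma s&\text{if $k$ is source $\sigma$ of an assigned group},\\
c_0H(s-\sigma\mu u_i)&\text{if $k$ is relay $\sigma$ of a group assigned to $i$},\\
0&\text{otherwise}.
\end{cases}
\]
For $\omega\in\{\pm1\}^p$, let $W_\omega$ give orientation $\omega_i$ to the groups assigned to $i$, and orientation $+1$ to the unassigned groups.

\begin{lemma}[Writing]\label{lem:write}
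Let $T\ge8$, $C_1\Xi\log N\le1$ and $\lambda\in\{0,1/\tau\}$. Run D-SGD on $W_\omega$ with the losses $w_k(s,u)+\frac\lambda2\|u\|^2$. Then, for every $i$, we have $\omega_i\bar u_i^t\ge0$ for all $t\le T$, and
\[
\omega_i\bar u_i^t\ge u_{\min}:=c\,\mu\tau\Xi/p\qquad\text{for }T/2\le t\le T .
\]
\end{lemma}

\begin{proof}
Consider a relay $k$ that is paired with source $\sigma$ in a group assigned to $i$. Put $\gamma_k^t=\sigma s_k^t-\mu\omega_iu_{k,i}^t$, so that $w_k=c_0H(\gamma_k^t)$ at its iterate. Let $\Gamma_t$ be the maximum of $|\gamma_k^l|$ over all such relays and all $l<t$, with $\Gamma_0=0$.

The system is invariant under exchanging the two pairs of every group and replacing $s$ by $-s$. Hence the $s$-gradients sum to zero within each group. On such vectors $W$ acts as $(1-2\rho)Q$. Unrolling \eqref{eq:dsgd}, the partner of $k$ contributes to $\sigma s_k^t$ the amount
\[
b_t=\frac{c_0\eta}2\sum_{l=1}^{t'}(1-2\rho)^l,\qquad t'=t\ \text{(Variant A)},\quad t'=t-1\ \text{(Variant B)}.
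\]
The only other contribution comes from the gradients of $k$ itself. It is at most $c_0\Xi\Gamma_t\le c_0\Gamma_t$ in absolute value.

For the coordinate $u_i$, unroll the recursion with the matrix $W-\eta\lambda U$. Its entries lie between $0$ and those of $W$, because $\eta\lambda\le1/8$. The relays assigned to $i$ make up at most a fraction $1/(2p)$ of the agents. By \eqref{eq:mix},
\[
\mu|u_{k,i}^t|\le c_0\mu^2\Gamma_t\Big(\frac\tau{2p}+C_1\Xi\log N\Big)\le2c_0\Gamma_t .
\]
Thus $|\gamma_k^t-b_t|\le\Gamma_t/4$. Since $b_t$ is nondecreasing, induction gives $\frac23b_t\le\gamma_k^t\le\frac43b_t\le1$. Consequently
\[
\omega_i\bar u_i^{t+1}=(1-\eta\lambda)\,\omega_i\bar u_i^t+\frac{c_0\mu\eta}m\sum_k\gamma_k^t ,
\]
where the sum runs over the at least $m/(4p)$ relays assigned to $i$. The claim follows because $b_t\ge c\,\Xi$ for $t\ge T/4$, and $(1-\eta\lambda)^T\ge1/4$.
\end{proof}

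\subsection{Theorem~\ref{th:lower}(a)}

\emph{Training time.} Give every agent the loss $H(\theta-1)/(2\max\{\tau,1\})$ on $\RR$. The mean iterate never exceeds $1/2$, so $\exc\ge1/(16\max\{\tau,1\})$. Hence $\tau\ge1/(16\epsilon)\ge1$ and $T\ge1/(4\epsilon)\ge8$.

\emph{Stepsize.} Use the losses $w_k$ with $p=1$, $\omega=1$ and $\lambda=0$. This problem is normalized, with $\theta^\star=0$ and
\[
R(s,u)=\tfrac{c_0}4\big[H(s-\mu u)+H(s+\mu u)\big]\ge\tfrac{c_0}2H(\mu u).
\]
If $C_1\Xi\log N\le1$, Lemma~\ref{lem:write} gives $\exc\ge c\,\Xi^2\min\{\tau,1\}^2$.

Suppose instead that $A=C_1\Xi\log N>1$. Build the problem for the stepsize $\eta/A$, and replace each loss $\ell$ by $A\,\ell(\cdot/A)$. The new problem is normalized, and its iterates at stepsize $\eta$ are $A$ times the former ones. Since $\tau\ge\Xi$, its excess risk is at least $c/\log^4N>\epsilon$, which is excluded.

We conclude that $\Xi\le C\sqrt\epsilon<\tau$. So $\Xi=\eta/\rho$, and $T=\tau/\eta\ge c/(\rho\epsilon^{3/2})$.

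\emph{Number of samples seen.} Take $\ell(\theta;z)=\frac12(\gamma H(\theta)-z\theta)$, where $z\in\{\pm1\}$ has mean $\gamma/2$ for all agents or mean $-\gamma/2$ for all agents. The minimizer is $\pm1/2$, and an output of the wrong sign has excess risk at least $\gamma/16$. With a fixed graph and given the indices, the output depends on at most $mT$ samples. For $\gamma=c/\sqrt{mT}$, Le Cam's two-point method gives $\exc\ge c/\sqrt{mT}$ under one of the two laws. Hence $T\ge c/(m\epsilon^2)$. \qed

\subsection{Theorem~\ref{th:lower}(b)}

By part (a), $\tau\ge c/\epsilon$ and $\Xi=\eta/\rho\le C\sqrt\epsilon$. Since $T=\tau/(\rho\Xi)$, it is enough to show that $\Xi\le N\epsilon^3\log^5N$. Assume the opposite, and set
\[
\lambda=1/\tau,\qquad r^2=\epsilon\log^3N,\qquad\delta=\lceil N^2\epsilon^3\log^4N\rceil,\qquad p=\lceil32\delta\log N\rceil,\qquad x_{\min}=\frac{c_0\tau}{16N}.
\]
The hypothesis on $m$ gives $p\le g$. It also gives $n\le1/(\epsilon\log^6N)$, because $N\epsilon^2\ge1$, and therefore $T\ge\frac14n\log^6N$. Furthermore,
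\[
x_{\min}\sqrt\delta\ge c\sqrt\epsilon\log^2N,\qquad
u_{\min}\sqrt p=c\,\Xi\min\{\tau/\sqrt p,\sqrt\tau\}\ge c\sqrt\epsilon\log^{5/2}N .
\]
For large $N$ we thus have
\begin{equation}\label{eq:scales}
4C_1\Xi\log N\le r\le1,\qquad\min\{x_{\min}\sqrt\delta,\ u_{\min}\sqrt p\}\ge3r .
\end{equation}

\paragraph{Step 1: the data and the rule.}
Let $\mathcal I_1,\dots,\mathcal I_m$ be disjoint sets of $N^2$ coordinates each. Agent $k$ draws $z$ uniformly from $\{\pm e_j:j\in\mathcal I_k\}$. Call a dataset \emph{regular} if its $N$ vectors are pairwise orthogonal. This has probability at least $1-m\binom n2/N^2\ge7/8$. We identify a regular dataset with the set of its vectors.

For a regular $S$, at most $\binom N\delta(2N^2)^\delta\le N^{4\delta}$ regular sets $S'$ satisfy $|S\setminus S'|\le\delta$, counting $S$ itself. By the Gilbert--Varshamov bound, $\{\pm1\}^p$ contains at least $e^{p/8}\ge N^{4\delta}$ words at pairwise Hamming distance at least $p/4$. Greedy coloring assigns one of these words $\omega(S)$ to each regular $S$, so that $\omega(S)\ne\omega(S')$ whenever $0<|S\setminus S'|\le\delta$.

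The learned graph is $W(S)=W_{\omega(S)}$. On irregular datasets, use any fixed word.

\paragraph{Step 2: separated regions.}
For each regular $S$, define the closed convex set
\[
K_S=\big\{(u,x):\ \omega_i(S)u_i\ge u_{\min}\ \forall i,\quad x\in\operatorname{span}(S),\quad\langle z,x\rangle\ge x_{\min}\ \forall z\in S\big\}.
\]
Let $S'\ne S$. If $|S\setminus S'|\le\delta$, the two words differ in at least $p/4$ places, so $\dist(K_S,K_{S'})\ge u_{\min}\sqrt p$. Otherwise, every $z\in S\setminus S'$ satisfies $\langle z,x\rangle\le0$ on $K_{S'}$, so $\dist(K_S,K_{S'})\ge x_{\min}\sqrt\delta$. By \eqref{eq:scales}, the sets $K_S$ are at least $3r$ apart. They are also at distance at least $3r$ from the origin.

\paragraph{Step 3: the loss.}
The parameter is $\theta=(s,u,x,y)$, where $y$ has one coordinate $y_S$ for each regular $S$. Let $y^{(z)}=(y_S)_{S\not\ni z}$. For a sample $z$ of agent $k$, put
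\[
\ell_0(\theta;z)=w_k(s,u)-c_0\langle z,x\rangle+c_0H(\|y^{(z)}\|)+\tfrac\lambda2\|(u,x,y)\|^2 .
\]
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Define
\[
\psi(u,x,y)=-\kappa\lambda r^2\sum_{S\text{ regular}}\chi\Big(\frac{\dist^2((u,x),K_S)}{r^2}\Big)\arctan\frac{y_S}r .
\]
Near any point, at most one term of the sum is nonzero. The gradient of $\dist^2(\cdot,K_S)$ is $2$-Lipschitz and has norm $2\dist(\cdot,K_S)$. We can therefore fix an absolute constant $\kappa>0$ such that
\[
\|\nabla\psi\|\le\lambda r/4\qquad\text{and}\qquad\nabla\psi\text{ is $\lambda$-Lipschitz}.
\]
The quadratic term of $\ell_0$ then makes $\ell_1=\ell_0+\psi$ convex. Since $\lambda\le C\epsilon$, both $\ell_0$ and $\ell_1$ are $1$-smooth.

To make the loss Lipschitz, set
\[
\ell(\theta;z)=\inf_{\theta'}\{\ell_1(\theta';z)+\|\theta-\theta'\|\}.
\]
Its convex conjugate is that of $\ell_1$ restricted to the unit ball. So $\ell$ is convex, $1$-Lipschitz and $1$-smooth, and it has the same value and gradient as $\ell_1$ wherever $\|\nabla\ell_1\|\le1$.

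This truncation has no effect on the run. Apart from the quadratic term, the gradients of $\ell_0$ and $\ell_1$ have norm at most $1/2$. The matrix $W-\eta\lambda U$ is nonnegative and substochastic, so runs with either loss satisfy $\|(u,x,y)_k^t\|\le\eta t/2\le\tau/2$. On the convex region $\|(u,x,y)\|\le\tau/2$, the full gradients have norm at most $1$ for every $z$. We may thus use $\ell_1$ in place of $\ell$ at all iterates, at the output and at the origin.

The linear terms cancel in the population risk, and $\psi$ vanishes near $0$. Hence $R(0)=0$ and $\nabla R(0)=0$, so the problem is normalized with $\theta^\star=0$.

\paragraph{Step 4: the run finds its region.}
Consider the event that $S$ is regular and that every sample is drawn at least $T/(4n)$ times in the first $\lceil T/2\rceil$ steps. By Chernoff's bound, its probability is at least $7/8-Ne^{-T/(16n)}\ge3/4$. We work on this event.

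First run D-SGD with $\ell_0$. The blocks $(s,u)$, $x$ and $y$ evolve separately. The block $y$ stays at zero, the block $(s,u)$ follows Lemma~\ref{lem:write}, and
\[
\bar x^{t+1}=\Big(1-\frac1T\Big)\bar x^t+\frac{c_0\eta}m\sum_kZ_{I_k^tk}.
\]
For $T/2\le t\le T$ and $z\in S$, this gives $\langle z,\bar x^t\rangle\ge\frac14\cdot\frac{c_0\eta}m\cdot\frac T{4n}=x_{\min}$. Thus $(\bar u^t,\bar x^t)\in K_S$. By \eqref{eq:mix} and \eqref{eq:scales}, every local pair $(u_k^t,x_k^t)$ is within $r/4$ of $K_S$.

An update with $\ell_0$ is nonexpansive in the norm $\max_k\|\theta_k\|$. For Variant A, it is an average of nonexpansive gradient steps. For Variant B, following \citet{lebars24}, the own term of agent $k$ is $W_{kk}$ times a gradient step of size $\eta/W_{kk}\le1$. Adding $\psi$ therefore moves each iterate by at most $\tau\cdot\lambda r/4=r/4$.

In the actual run, we conclude that $\|y_k^t\|\le r/4$ for all $t\le T$, and that $(u_k^t,x_k^t)$ is within $r/2$ of $K_S$ for $T/2\le t\le T$.

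\paragraph{Step 5: overfitting.}
For a training point $z\in S$, the vector $y^{(z)}$ does not contain $y_S$. So only the quadratic term and $\psi$ act on this coordinate. The cutoff $\chi$ is always nonnegative, and by Step 4 it equals $1$ for $t\ge T/2$. Hence
\[
\bar y_S^{t+1}\ge\Big(1-\frac1T\Big)\bar y_S^t+\frac{\kappa r}{2T}\,\one\{t\ge T/2\},
\]
and the output satisfies $\hat y_S\ge cr$.

A fresh sample $z$ lies outside $S$ with probability at least $1/2$, and then $\|\hat y^{(z)}\|\ge\hat y_S$. In the population risk, the linear terms of $\ell_0$ cancel and its other terms are nonnegative. Therefore
\[
R(\hat\theta)\ge\tfrac{c_0}2H(cr)-\tfrac\pi2\kappa\lambda r^2\ge c\,r^2 ,
\]
where we used $r\le1$ and $\lambda\le C\epsilon$. Since $R\ge0$ everywhere, $\exc\ge c\,\epsilon\log^3N>\epsilon$ for large $N$. This contradicts the hypothesis. \qed

\end{document}
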